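\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[parfill]{parskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\A}{\mathcal A}
\newcommand{\Q}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\T}{\mathcal T}
\newcommand{\NP}{\mathcal N_\Pi}
\newcommand{\1}{\mathbf 1}
\DeclareMathOperator{\diam}{diam}

\title{Uniform Estimation of Loss Distributions\\ at an Iterated-Logarithm Price}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single bound on the sup-norm error of the empirical loss CDF, uniform over a hypothesis class, controls all H\"older risks of all hypotheses. Leqi, Huang, Lipton and Azizzadenesheli bounded this error by $O(\sqrt{\log(4N)/n})$, where $n$ is the sample size and $N$ is the permutation complexity of the class. We show that the error exceeds the error at the hardest \emph{single} quantile level (or $n^{-1/2}$, if that is larger) by a factor of at most $\log^*\min(n,N)+O(1)$. This holds for any loss and any data distribution. The resulting bound is never worse than a constant multiple of the earlier one. It is within $\log^*n+O(1)$ of the truth on every problem whose error is at least $n^{-1/2}$. We also determine the best possible factor up to an \emph{additive} constant in every parameter regime. In the worst case it is $\log^*n-\log^*\log^*n\pm O(1)$.
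\end{abstract}

\section{Introduction}

A model's average loss is only one feature of its loss distribution. A practitioner may also care about a tail probability, a conditional value at risk or a variance, and may decide which of these matters only after training. Guarantees for this workflow must hold for many models and many risk functionals at once.

\citet{leqi} obtained such guarantees by controlling $e_n$, the largest sup-norm distance between the empirical and true loss CDFs over the class. They sought to separate the complexity of the hypotheses from that of the thresholds at which a CDF is evaluated. For this they introduced the permutation complexity $N$, the expected number of orderings needed to sort the sample losses of all hypotheses. Their main result is $\E e_n=O(\sqrt{\log(4N)/n})$.

Counting orderings charges as much for two nearly identical rankings as for two unrelated ones. The bound can therefore be vacuous when the true error is $O(n^{-1/2})$. There is a cost that no bound can avoid: the uniform error when every model is examined at just one quantile level, chosen in advance. We call this error, at the hardest level, the \emph{quantile complexity}. The classical passage from one level to all levels uses a grid and a union bound, and may lose a factor $\sqrt{\log n}$. We show that the true loss is an iterated logarithm, and we compute it up to an additive constant.

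Our contributions are as follows.
\begin{enumerate}
\item A uniform convergence theorem for CDF estimation in which permutation complexity enters only through $\log^*$, and a lower bound matching the resulting factor up to an additive constant (Section~\ref{sec:main}).
\item A localized version that recovers and extends the VC bound, and a data-dependent version with explicit constants (Section~\ref{sec:classical}).
\item The corresponding guarantees for simultaneous risk estimation and for empirical risk minimization (Section~\ref{sec:risk}).
\end{enumerate}

\section{Related Literature}

Uniform convergence for a fixed risk was studied by \citet{khim} for rank-weighted risks and by \citet{lee} for optimized certainty equivalents. \citet{huang} estimated many risks of one policy through its CDF. The closest work is \citet{leqi}, whose setting, permutation complexity and reduction from risks to CDFs we adopt.

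For one hypothesis, the sharp result is the Dvoretzky--Kiefer--Wolfowitz inequality \citep{massart}. \citet{bartl} prove a version for function classes in terms of Talagrand's $\gamma_1$ functional. It assumes subexponential increments and bounded densities, and is optimal up to logarithmic factors for Gaussian linear classes. Like us, they index sublevel sets by quantile level. \citet{baraud} uses the complexity of level sets at each fixed threshold to control empirical means. \citet{boed} compares the uniform $1$-Wasserstein error of linear functionals with the error of their means, up to $\sqrt{\log n}$. We know of no earlier sharp comparison between one level and all levels.

Our upper bound chains over quantile levels along a tower of scales. Its sharp leading coefficient relies on the decomposition theorem for empirical processes \citep{bm,talagrand}, which builds on \citet{bl}.

\section{Preliminaries}

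Let $Z_i=(X_i,Y_i)$, $i\in[n]$, be i.i.d.\ with law $P$ and empirical measure $P_n$. For a hypothesis $f\in\F$ and a real-valued loss $\ell$, put $\ell_f(z)=\ell(f(x),y)$. To avoid measurability questions, $\F$ is countable. Define
\[
F(r;f)=P(\ell_f\le r),\qquad \widehat F(r;f)=P_n(\ell_f\le r),\qquad
e_n=\sup_{f\in\F}\sup_{r\in\mathbb R}|\widehat F(r;f)-F(r;f)|.
\]
The letter $C$ denotes an absolute constant that may change between occurrences. Let $t_0=1$, $t_{j+1}=2^{t_j}$ and $\log^*x=\min\{j:t_j\ge x\}$.

Let $\widehat N$ be the smallest size of a set of permutations of $[n]$ such that, for each $f$, one of them sorts $(\ell_f(Z_i))_{i\le n}$. The permutation complexity is $\NP=\E\widehat N$. The theorem of \citet{leqi} gives\footnote{They state the bound $\sqrt{\log(4\NP)/(2n)}$ for the Rademacher complexity of the sublevel sets. This fails at $n=1$, where that complexity equals $1$. Their proof gives $\sqrt{2\log(4\NP)/n}$, which we use.}
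\begin{equation}\label{eq:old}
\E e_n\le 2\sqrt{2\log(4\NP)/n}.
\end{equation}

\section{Uniform Convergence for CDF Estimation}

Proofs for this section are in Appendices~\ref{app:upper}--\ref{app:other}.

\subsection{Quantile Complexity}\label{sec:main}

Let $q_f(u)=\inf\{r:F(r;f)\ge u\}$ be the value at risk of $f$ at level $u$. Thus $q_f(u)=-\infty$ for $u\le0$ and $q_f(u)=+\infty$ for $u>1$.

\begin{definition}[Quantile complexity]
Let $\A_u$ consist of the sets $\{\ell_f\le q_f(u)\}$ and $\{\ell_f<q_f(u)\}$ for $f\in\F$. The quantile complexity is
\[
\Q_n=\sup_u\ \E\sup_{A\in\A_u}|P_nA-PA|.
\]
\end{definition}

The supremum over $u$ is outside the expectation, so each hypothesis is tested at one threshold only. The strict inequality matters only when losses have atoms. Clearly $\Q_n\le\E e_n$. Our main result is the converse. For $n,N,w\ge1$, put
\[
L=\log^*\min(n,N),\qquad \Lambda=\bigl(L-\log^*\max(w,L)\bigr)_+ .
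\]

\begin{theorem}\label{thm:upper}
For any class, loss and distribution, let $N\ge\NP$ and $w\ge\max(1,\sqrt n\,\Q_n)$. Then
\[
\E e_n\le(\Lambda+C)\frac{w}{\sqrt n}.
\]
Moreover, with probability at least $1-\delta$,
\[
e_n\le\epsilon_n(\delta):=(\Lambda+C)\frac{w}{\sqrt n}+\sqrt{\frac{\log(1/\delta)}{2n}}.
\]
\end{theorem}

Every term of $\Lambda$ is necessary, with its stated coefficient.

\begin{theorem}\label{thm:lower}
There are learning problems with the following properties, in each of which every $\ell_f(Z)$ is uniform on $[0,1]$.
\begin{enumerate}
\item[(a)] For all $n,N,w\ge1$, there is a problem with $\NP\le|\F|\le N$, $\sqrt n\,\Q_n\le w$ and
\[
\E e_n\ge(\Lambda-C)\frac w{\sqrt n}.
\]
\item[(b)] There is one problem for which $\sqrt n\,\Q_n\le C$ and $\sqrt n\,\E e_n\ge\log^*n-C$ for all $n$.
\end{enumerate}
\end{theorem}

Taking $N\ge n$ in these theorems shows that, over all learning problems,
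\[
\sup\ \frac{\E e_n}{\max(\Q_n,n^{-1/2})}=\log^*n-\log^*\log^*n\pm O(1).
\]
The factor is bounded once $\sqrt n\,\Q_n$ exceeds a fixed iterate of the logarithm. For example, $\E e_n\le C\Q_n$ whenever $\sqrt n\,\Q_n\ge\max(1,\log\log n)$.

Theorem~\ref{thm:upper} is never weaker than \eqref{eq:old} by more than a constant. To see this, take $N=\NP$, $w=\max(1,\sqrt n\,\Q_n)$ and $W=2\sqrt{2\log(4N)}$. Then $w\le W$ and $L\le\log^*W+C$. Since $\log^*(2x)\le\log^*x+1$, we get $\Lambda\le C+\log_2(W/w)$, and hence $(\Lambda+C)w\le CW$.

\subsection{Comparison with the Classical Approach}\label{sec:classical}

The classical bound is $\E e_n\le C\sqrt{\nu/n}$, where $\nu$ is the VC dimension of the family of all sublevel sets. To recover it, we localize. Define
\[
\Q_n(\eta)=\sup_u\sup_{B\in\A_u}\E\sup_{A\in\A_u:\,P(A\triangle B)\le\eta}|(P_n-P)(\1_A-\1_B)|.
\]

\begin{theorem}\label{thm:local}
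In the setting of Theorem~\ref{thm:upper},
$\E e_n\le Cw/\sqrt n+\sum_{j=1}^{L}\Q_n(1/t_j)$.
\end{theorem}

Because $t_j$ is a tower, even extremely slow decay of $\Q_n(\eta)$ removes the iterated logarithm.

\begin{corollary}\label{cor:vc}
If each $\A_u$ has VC dimension at most $d$, where $d\ge1$, then $\E e_n\le C\sqrt{d/n}$.
\end{corollary}

One can always take $d=\nu$, and sometimes much less.

\begin{example}\label{ex:tree}
Let $X$ be uniform on $\{0,1\}^{\mathbb N}$. A hypothesis is a finitely supported map $b$ from finite binary words to $\{0,1\}$, with loss
\[
\ell_b(x)=\sum_{k\ge1}3^{-k}\bigl(x_k\oplus b(x_1\cdots x_{k-1})\bigr).
\]
It decides at each node of a binary tree which child has the larger loss. Here $\NP=2^{n-1}$ and $\nu=\infty$, so \eqref{eq:old} and the VC bound are vacuous for every $n$. But $d\le3$, so $\E e_n\le C/\sqrt n$.
\end{example}

The quantity $\Q_n$ depends on $P$. The following weaker statement involves only the sample. Let $\xi_i$ be independent random signs, and let $S_\pi(k)=\sum_{i\le k}\xi_{\pi(i)}$.

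\begin{proposition}\label{prop:data}
For every nonempty set $\Pi$ of permutations of $[n]$,
\[
\E\max_{k}\max_{\pi\in\Pi}|S_\pi(k)|\le\log^*(2n)\Bigl(2\max_k\E\max_{\pi\in\Pi}|S_\pi(k)|+4\sqrt n\Bigr).
\]
\end{proposition}

If $\Pi$ sorts the sample losses of all hypotheses, the left side is at least $n$ times the empirical Rademacher complexity of the sublevel sets.

\section{Uniform Convergence for H\"older Risk Estimation}\label{sec:risk}

A risk functional $\rho$ is $(c,p)$-H\"older if $|\rho(F)-\rho(F')|\le c\|F-F'\|_\infty^p$ for the CDFs under consideration. For bounded losses, examples include the mean, the variance and the conditional value at risk \citep{huang}.

\begin{corollary}
With probability at least $1-\delta$, for all $c,p>0$ and all $(c,p)$-H\"older $\rho$,
\[
\sup_{f\in\F}|\rho(\widehat F(\cdot;f))-\rho(F(\cdot;f))|\le c\,\epsilon_n(\delta)^p .
\]
On the same event, every minimizer of $\rho(\widehat F(\cdot;f))$ has excess $\rho$-risk at most $2c\,\epsilon_n(\delta)^p$, even if $\rho$ is chosen after seeing the data.
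\end{corollary}

\begin{proof}
The left side is at most $c\,e_n^p$, so Theorem~\ref{thm:upper} applies. The excess risk of an empirical minimizer is at most twice the left side.
\end{proof}

The factor $\Lambda$ is needed for risk estimation too. In the problems of Theorem~\ref{thm:lower}(a), consider the $(1,1)$-H\"older risks $\rho_r(F)=1-F(r)$. Each one is estimated uniformly over $\F$ with expected error at most $w/\sqrt n$. Their simultaneous error is $e_n$, whose mean is at least $(\Lambda-C)w/\sqrt n$.

\section{Discussion}

Estimating whole loss distributions over a class can be harder than estimating them at one quantile level, but only by an iterated logarithm. Our results concern rates. The constant in Theorem~\ref{thm:upper} comes from the decomposition theorem and is not explicit, so we do not claim narrower numerical confidence bands at practical sample sizes. The lower bound is for the empirical CDF, and we leave open whether another estimator can avoid the factor $\Lambda$.

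\begin{thebibliography}{99}
\bibitem[Baraud(2016)]{baraud} Y. Baraud. Bounding the expectation of the supremum of an empirical process over a (weak) VC-major class. \emph{Electron. J. Stat.}, 10, 2016.
\bibitem[Bartl and Mendelson(2023)]{bartl} D. Bartl and S. Mendelson. A uniform Dvoretzky--Kiefer--Wolfowitz inequality. arXiv:2312.06442.
\bibitem[Bednorz and Lata{\l}a(2014)]{bl} W. Bednorz and R. Lata{\l}a. On the boundedness of Bernoulli processes. \emph{Ann. of Math.}, 180, 2014.
\bibitem[Bednorz and Martynek(2022)]{bm} W. Bednorz and R. Martynek. The suprema of infinitely divisible processes. \emph{Ann. Probab.}, 50, 2022.
\bibitem[Boedihardjo(2024)]{boed} M. Boedihardjo. Sharp bounds for max-sliced Wasserstein distances. arXiv:2403.00666.
\bibitem[Boucheron et al.(2013)]{blm} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford, 2013.
\bibitem[Bousquet(2002)]{bousquet} O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. \emph{C. R. Math.}, 334, 2002.
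\bibitem[Esseen(1958)]{esseen} C.-G. Esseen. On mean central limit theorems. \emph{Kungl. Tekn. H\"ogsk. Handl.}, 121, 1958.
\bibitem[Huang et al.(2021)]{huang} A. Huang, L. Leqi, Z. Lipton and K. Azizzadenesheli. Off-policy risk assessment in contextual bandits. \emph{NeurIPS}, 2021.
\bibitem[Khim et al.(2020)]{khim} J. Khim, L. Leqi, A. Prasad and P. Ravikumar. Uniform convergence of rank-weighted learning. \emph{ICML}, 2020.
\bibitem[Lee et al.(2020)]{lee} J. Lee, S. Park and J. Shin. Learning bounds for risk-sensitive learning. \emph{NeurIPS}, 2020.
\bibitem[Leqi et al.(2022)]{leqi} L. Leqi, A. Huang, Z. Lipton and K. Azizzadenesheli. Supervised learning with general risk functionals. arXiv:2206.13648.
\bibitem[Massart(1990)]{massart} P. Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.}, 18, 1990.
\bibitem[Talagrand(2021)]{talagrand} M. Talagrand. \emph{Upper and Lower Bounds for Stochastic Processes: Decomposition Theorems}. 2nd ed., Springer, 2021.
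\end{thebibliography}

\appendix

\section{Proofs of Theorems~\ref{thm:upper} and~\ref{thm:local}}\label{app:upper}

Let $G$ be either of the processes $\pm\sqrt n(P_n-P)$. Every statement below holds for both signs. Let $\T$ be the family of sets $\{\ell_f\le r\}$ with $f\in\F$ and $r$ rational, so that $\sqrt n\,e_n=\sup_{A\in\T}|G(A)|$. For a nonempty family $\cS$, put
\[
g(\cS)=\E\sup_{A\in\cS}G(A),\qquad \diam\cS=\sup_{A,B\in\cS}P(A\triangle B).
\]
Since $G$ is centered, $g(\cS)=\E\sup_{A\in\cS}G(\1_A-\1_B)$ for any fixed set $B$. Also, $g(\cS)\le w$ whenever $\cS\subset\A_u$.

\subsection{Auxiliary Lemmas}

We use three known results.

\emph{Bounded differences} \citep[Section 6.1]{blm}. Each $\sup_{A\in\cS}G(A)$ is sub-Gaussian about its mean with variance factor $1/4$. This gives the second assertion of Theorem~\ref{thm:upper} from the first. It also shows that if $\T=\cS_1\cup\dots\cup\cS_M$, then
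\begin{equation}\label{eq:union}
\sqrt n\,\E e_n\le\max_{i,\pm}g(\cS_i)+\sqrt{\log(2M)/2}.
\end{equation}

\emph{Bousquet's inequality} \citep{bousquet}. Let $Y=\sup_hG(h)$ over a countable class with $|h|\le1$ and $Ph^2\le\sigma^2$. With probability at least $1-e^{-x}$,
\begin{equation}\label{eq:bousquet}
Y\le\E Y+\sqrt{2(\sigma^2+4\E Y/\sqrt n)\,x}+\frac{2x}{3\sqrt n}.
\end{equation}

\emph{The decomposition theorem} \citep[Theorem 6.8.3]{talagrand}. Let $\mathcal H$ be a countable class of centered functions in $L_2(P)$ with $\E\sup_{\mathcal H}|G|\le w$. Then $\mathcal H\subset\mathcal H_1+\mathcal H_2$, where
\[
\gamma_2(\mathcal H_1,L_2(P))\le Cw,\qquad \E\sup_{h\in\mathcal H_2}P_n|h|\le Cw/\sqrt n.
\]
The first inequality provides partitions of $\mathcal H_1$, the $k$th with at most $2^{2^k}$ cells, such that $\sum_k2^{k/2}\Delta_k(h)\le Cw$ for every $h\in\mathcal H_1$. Here $\Delta_k(h)$ is the $L_2(P)$-diameter of the cell containing $h$.

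\begin{lemma}\label{lem:cover}
Let $m\ge1$ be an integer. Let $\mathcal B\subset\A_u$ consist of sets whose measures differ by at most $1/2$. There are $\mathcal C_k\subset\mathcal B$, for $m\le k<2m$, with $|\mathcal C_k|\le2^{2^k}$ and the following property. For each $B\in\mathcal B$, some such $k$ and some $B'\in\mathcal C_k$ satisfy
\[
P(B\triangle B')\le C\bigl(w^22^{-k}m^{-2}+w/\sqrt n\bigr).
\]
\end{lemma}

\begin{proof}
Decompose $\1_B-PB=h_B+h'_B$ as above, so that $P|h'_B|\le Cw/\sqrt n$. Pull the $k$th partition back to $\mathcal B$ through $B\mapsto h_B$. Let $\mathcal C_k$ contain one representative of each nonempty cell.

Given $B$, one of the $m$ indices satisfies $2^{k/2}\Delta_k(h_B)\le Cw/m$. Let $B'$ be the representative of $B$ at that index. On $B\triangle B'$ we have $|h_B-h_{B'}|+|h'_B-h'_{B'}|\ge1/2$. Markov's inequality gives
$P(B\triangle B')\le16\Delta_k(h_B)^2+4P|h'_B-h'_{B'}|$.
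\end{proof}

For an integer $m\ge1$, call a nonempty $\cS\subset\T$ \emph{$m$-narrow} if, for some $u$, all $A\in\cS$ satisfy $u\le PA<u+8^{-m}$. Fix a representation $A=\{\ell_f\le r\}$ of each member, and define
\[
A^-=\{\ell_f\le q_f(u)\},\qquad A^+=\{\ell_f<q_f(u+8^{-m})\},\qquad \cS^-=\{A^-:A\in\cS\}.
\]
By the definition of quantiles,
\begin{equation}\label{eq:bracket}
A^-\subset A\subset A^+,\qquad u\le PA^-\le PA^+\le u+8^{-m}.
\end{equation}
All the $A^-$ lie in $\A_u$, and all the $A^+$ lie in $\A_{u+8^{-m}}$. Comparing $A$ with $A^+$ or with $A^-$, according to the sign of $G$, gives
\begin{equation}\label{eq:crude}
g(\cS)\le w+\sqrt n\,8^{-m}.
\end{equation}

The family $\T$ is a union of at most $8^m+1$ families that are $m$-narrow. Choosing $8^m$ of order $\sqrt n$ in \eqref{eq:union} and \eqref{eq:crude} gives the classical grid bound $\sqrt n\,\E e_n\le w+C\sqrt{\log(2n)}$. This proves both theorems if $w>n^{1/4}$ or $n<16$. Raising $N$ to $16$ affects only $C$. We therefore assume from now on that
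\begin{equation}\label{eq:wlog}
K:=\min(n,N)\ge16,\qquad w\le n^{1/4},\qquad \E e_n\le Cn^{-1/4}.
\end{equation}

The next lemma makes a family exponentially narrower at the cost of one single-level supremum.

\begin{lemma}\label{lem:descent}
Let $\cS$ be $m$-narrow, with $m\le\lceil\log_2\log_2n\rceil$. There is a $2^m$-narrow $\cS'\subset\cS$ with $\diam\cS'\le Cw^22^{-m}$ and
\[
g(\cS)\le g(\cS^-)+g(\cS')+Cw/m .
\]
\end{lemma}

\begin{proof}
The bound on $m$ implies $n^{-1/4}\le C8^{-m}$. Apply Lemma~\ref{lem:cover} to $\cS^-$. By \eqref{eq:bracket} and \eqref{eq:wlog}, each $A\in\cS$ has an index $k\in[m,2m)$ and a set $B\in\mathcal C_k$ with
\[
P(A\triangle B)\le\sigma_k^2:=C\bigl(8^{-m}+w^22^{-k}m^{-2}\bigr).
\]
Divide $[u,u+8^{-m})$ into half-open intervals $I$ of length $8^{-2^m}$. Then $\cS$ is covered by the nonempty cells
\[
\cS_{k,B,I}=\{A\in\cS:PA\in I,\ P(A\triangle B)\le\sigma_k^2\},\qquad B\in\mathcal C_k.
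\]
Every cell is $2^m$-narrow and has diameter at most $2\sigma_k^2\le Cw^22^{-m}$. At most $2^{2^k}8^{2^m}\le16^{2^k}$ cells have index $k$. Let $\cS'$ be a cell maximizing $g$.

Put $Y_{k,B,I}=\sup_{A\in\cS_{k,B,I}}G(\1_A-\1_B)$. Since every center $B$ lies in $\cS^-$,
\begin{equation}\label{eq:split}
g(\cS)\le g(\cS^-)+\E\max_{k,B,I}Y_{k,B,I}.
\end{equation}
Moreover, $\E Y_{k,B,I}=g(\cS_{k,B,I})\le g(\cS')\le Cn^{1/4}$.

For $t\ge0$, apply \eqref{eq:bousquet} to each cell with $x=4(1+t)2^k$. The total failure probability is at most $e^{-t}\sum_{k\ge1}(16e^{-4})^{2^k}\le e^{-t}$. Since $2^k\le4^m$ and $n^{-1/4}\le C8^{-m}$, each deviation term is at most
\[
C(1+t)\Bigl(\sqrt{2^k8^{-m}}+\frac wm+2^k8^{-m}\Bigr)\le C(1+t)\frac wm .
\]
Integrating in $t$ gives $\E\max Y_{k,B,I}\le g(\cS')+Cw/m$. Insert this in \eqref{eq:split}.
\end{proof}

Permutation complexity is needed only to decide when to stop narrowing.

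\begin{lemma}\label{lem:end}
If $\cS$ is $m$-narrow and $2^m\ge K$, then $g(\cS)\le w+C$.
\end{lemma}

\begin{proof}
If $K\ge n^{1/6}$, use \eqref{eq:crude}. Otherwise $N=K<n^{1/6}$. By symmetrization with independent signs $\xi_i$,
\[
g(\cS)\le w+\frac2{\sqrt n}\E V,\qquad V=\sup_{A\in\cS}\Bigl|\sum_i\xi_i\1_{A\setminus A^-}(Z_i)\Bigr|.
\]
Fix the sample. The indices in $A\setminus A^-$ form an interval in one of $\widehat N$ permutations. Its length is at most $b=\min\{n,\lceil n(8^{-m}+2e_n)\rceil\}$.

Cut each permutation into consecutive blocks of length $b$, the last possibly shorter. There are at most $2\widehat Nn/b$ blocks in total. An interval of length at most $b$ meets at most two blocks, so $V$ is at most three times the largest absolute prefix sum within a block. By Doob's inequality, that maximum has fourth moment at most $Cb^2$ in each block. Thus $\E_\xi V\le C(\widehat Nnb)^{1/4}$. H\"older's inequality and \eqref{eq:wlog} now give
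\[
\frac{\E V}{\sqrt n}\le C\Bigl(N\,\frac{\E b}{n}\Bigr)^{1/4}\le C\bigl(N(N^{-3}+Cn^{-1/4})\bigr)^{1/4}\le C.\qedhere
\]
\end{proof}

\subsection{Completing the Proofs}

\textbf{Step 1: iteration.} Set $m_L=\lceil K\rceil$ and $m_{j-1}=\lceil\log_2m_j\rceil$. Then $m_0=1$ and $t_{j-1}<m_j\le t_j$ for $1\le j\le L$, so $\sum_j1/m_j\le C$. We also have $2^{m_j}\ge m_{j+1}$ and $m_{L-2}\le\lceil\log_2\log_2n\rceil$.

Let $0\le i\le L-1$, and let $\cS_i$ be $m_i$-narrow. Repeated use of Lemma~\ref{lem:descent} gives $\cS_i\supset\dots\supset\cS_{L-1}$, where $\cS_j$ is $m_j$-narrow. Lemma~\ref{lem:end} applies to the last family. Hence
\begin{equation}\label{eq:tele}
g(\cS_i)\le Cw+\sum_{j=i+1}^{L-2}g(\cS_j^-),\qquad \diam\cS_j^-\le\frac{Cw^2}{m_j}\quad(j>i).
\end{equation}
The diameter bound uses $\diam\cS_j^-\le\diam\cS_j+2\cdot8^{-m_j}$.

Take $i=\min\{L-1,(\log^*w-1)_+\}$, so that $m_i\le w$. Cover $\T$ by at most $8^{m_i}+1$ families that are $m_i$-narrow. The last term of \eqref{eq:union} is then at most $Cw$. Each summand in \eqref{eq:tele} is at most $w$, so
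\begin{equation}\label{eq:first}
\sqrt n\,\E e_n\le\bigl((L-\log^*w)_++C\bigr)w .
\end{equation}

For $j\ge\log^*w+C$, we have $\diam\cS_j^-\le Ct_{j-2}^2/t_{j-1}\le1/t_{j-2}$. For those $j$, it follows that $g(\cS_j^-)\le\sqrt n\,\Q_n(1/t_{j-2})$. There are at most $C$ other summands. This proves Theorem~\ref{thm:local}.

\textbf{Step 2: the correction $\log^*L$.} If $L$ is bounded by an absolute constant, or if $w\ge(\log L)^{1/4}$, then \eqref{eq:first} proves Theorem~\ref{thm:upper}. So let $L$ be large and $w<(\log L)^{1/4}$. Put $\lambda=\log^*L$ and $\tau=(\log L)^{-1/4}$.

Split $\T$ into the sets with $PA<\tau$, those with $PA>1-\tau$, and at most eight $1$-narrow families with measures in $[\tau,1-\tau]$. By \eqref{eq:union}, it suffices to show that $g\le(L-\lambda+C)w$ on each family.

Since $t_{\lambda-1}<L$, we have $8^{m_{\lambda-4}}\le(\log_2\log_2L)^3<1/\tau$. The first two families are therefore $m_{\lambda-4}$-narrow, and \eqref{eq:tele} with $i=\lambda-4$ gives the claim for them.

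For any other family, use \eqref{eq:tele} with $i=0$. Consider $\lambda<j\le L-2$, so that $m_j>L$. Fix $B\in\cS_j^-$ and let $Y=\sup_{A\in\cS_j^-}G(\1_A-\1_B)$. Then $\E Y=g(\cS_j^-)\le w$, and
\begin{align*}
w&\ge\E\max\{G(B)+Y,\,-G(B)\}=\E Y+\E(-2G(B)-Y)_+\\
&\ge\E Y+\Pr(G(B)\le-w)-\E(Y-\E Y)_+ .
\end{align*}
The last step uses $-2G(B)-\E Y\ge w\ge1$ on the event $G(B)\le-w$.

We have $PB\in[\tau/2,1-\tau]$, so $\1_B$ has variance at least $\tau/4$. Also $n\ge L^2$ and $w^2/\tau\le(\log L)^{3/4}$. With $\Phi$ the standard normal CDF, the Berry--Esseen theorem gives, for large $L$,
\[
\Pr(G(B)\le-w)\ge\Phi(-2w/\sqrt\tau)-C/\sqrt{\tau n}\ge L^{-1/4}.
\]
Integrating \eqref{eq:bousquet} with $\sigma^2=Cw^2/L$ gives $\E(Y-\E Y)_+\le Cw/\sqrt L$. Thus $g(\cS_j^-)\le w-L^{-1/2}$ for large $L$. This applies to at least $L/2$ indices, so
\[
g(\cS_0)\le(L+C)w-\sqrt L/2\le(L-\lambda+C)w .
\]
This proves Theorem~\ref{thm:upper}.\qed

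\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Here $G=\sqrt n(P_n-P)$. A hypothesis will make a sequence of choices, each of which can gain about $v$ in deviation. Its earlier choices determine the window of quantile levels in which its later choices are visible. A fixed level therefore leaves only one choice free.

\subsection{Construction}

Fix $v\ge1/2$ and an integer $k_1\ge4$. Define
\[
k_{j+1}=2^{k_j^2},\qquad p_j=2v^2/\log k_j,
\]
and assume $p_1\le1/2$. Note that $p_j/p_{j+1}=k_j^2/\log_2k_j\ge2k_j$.

The covariate space is the disjoint union of the following pieces:
\begin{itemize}
\item cubes $R_j=[0,1]^{k_j}$, $j\ge1$, carrying the uniform measure of total mass $p_j$;
\item intervals $I_j=[0,p_j-2p_{j+1})$, $j\ge1$, and $I_0=[0,1-2p_1)$, carrying Lebesgue measure.
\end{itemize}
The block $B_j=\bigcup_{i\ge j}(R_i\cup I_i)$ has mass $2p_j$, and the total mass is $1$.

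For $a=(a_j)_{j\ge1}$ with $a_j\in[k_j]$, let $s_1=0$ and $s_{j+1}=s_j+p_j/2+2(a_j-1)p_{j+1}$. Define
\[
f_a(x)=\begin{cases}
s_j+p_jx_{a_j}+p_j\1\{x_{a_j}>1/2\},&x\in R_j,\\
s_j+p_j/2+x+2p_{j+1}\1\{x\ge2(a_j-1)p_{j+1}\},&x\in I_j,\ j\ge1,\\
2p_1+x,&x\in I_0 .
\end{cases}
\]
Take the label to be $0$ and use the absolute loss, so that the loss is $f_a$.

The windows $W_j=(s_j,s_j+2p_j)$ are nested. Up to endpoints, $f_a$ carries the measure on $R_j\cup I_j$ to Lebesgue measure on $W_j\setminus W_{j+1}$. Hence $f_a(X)$ is uniform on $[0,1]$. The window $W_j$ depends only on $(a_1,\dots,a_{j-1})$, and different prefixes give disjoint windows.

Let $\F_J=\{f_a:a_j=1\text{ for all }j>J\}$. For $J\ge1$, we have $|\F_J|=k_1\cdots k_J\le k_J^2$.

\begin{lemma}\label{lem:one}
For $\F_J$ with $J\ge1$, $\ \sqrt n\,\Q_n\le v+C\sqrt{p_1}+C\log k_J/\sqrt n$.
\end{lemma}

\begin{proof}
Up to null sets, $\A_u$ consists of the sets $A=\{f_a\le u\}$. If $u\notin(0,2p_1)$, these all coincide, and $\E|G(A)|\le1/2\le v$. Otherwise, given $a$, let $j\le J+1$ be the largest index with $u\in W_j$. By disjointness of the windows, $u$ determines $a_1,\dots,a_{j-1}$.

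For $i<j$, the set $E_i=A\cap(R_i\cup I_i)$ is thus determined by $u$ and $i$. If $j=J+1$, so is $A\cap B_{J+1}$. Suppose $j\le J$. Then:
\begin{itemize}
\item $A\cap R_j=\{x\in R_j:x_{a_j}\le\theta_j\}$, where $\theta_j$ depends only on $j$ and $u-s_j$;
\item $A$ contains all or none of $B_{j+1}$, because $u\notin W_{j+1}$;
\item $A\cap I_j$ is an initial segment, whose length in each of these two cases is fixed by $PA=u$.
\end{itemize}
Therefore
\[
\1_A=\sum_{i<j}\1_{E_i}+h+\psi_{j,a_j},\qquad \psi_{j,b}=(\1\{x_b\le\theta_j\}-\theta_j)\1_{R_j},
\]
where $h$ is one of two functions determined by $u$ and $j$. Both take values in $[0,1]$ and are supported on $B_j$.

Apart from the $\psi$'s, at most three such functions occur at each depth $i$. They contribute at most $3\sum_i\sqrt{2p_i}\le C\sqrt{p_1}$ to the expected supremum.

Let $Y_j=\max_{b\le k_j}|G(\psi_{j,b})|$. Each $\psi_{j,b}$ is centered, is bounded by $1$, and has variance at most $p_j/4$. Since $\sqrt{p_j\log k_j/2}=v$, Bernstein's inequality and a union bound give
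\[
\Pr\Bigl(Y_j>v+\sqrt{p_jt/2}+\frac{\log k_j+t}{3\sqrt n}\Bigr)\le2e^{-t}.
\]
Hence $\E\max_jY_j\le v+\sum_j\E(Y_j-v)_+\le v+C\sum_{j\le J}(\sqrt{p_j}+\log k_j/\sqrt n)$. Both sums are dominated by geometric series.
\end{proof}

\begin{lemma}\label{lem:all}
For $\F_J$ with $J\ge1$, $\ \sqrt n\,\E e_n\ge Jv-C\sqrt{p_1}-Ck_J/\sqrt n$.
\end{lemma}

\begin{proof}
Let $D_{j,b}=\{x\in R_j:x_b\le1/2\}$ and $I_{j,b}=[0,2(b-1)p_{j+1})\subset I_j$. Up to a null set,
\[
\{f_a\le s_{J+1}\}=\bigcup_{j\le J}(D_{j,a_j}\cup I_{j,a_j}).
\]
Choose $a_j$ to maximize $G(D_{j,b})$ over $b$, breaking ties uniformly at random. The coordinates of $R_j$ are exchangeable, so $a_j$ is uniform conditionally on the observations outside $R_j$. Thus $\E G(I_{j,a_j})=0$, and
\[
\sqrt n\,\E e_n\ge\sum_{j\le J}\E\max_bG(D_{j,b}).
\]

Let $M\sim\mathrm{Bin}(n,p_j)$ count the observations in $R_j$. Then $G(D_{j,b})=G(R_j)/2+U_b/(2\sqrt n)$, where, given $M$, the $U_b$ are independent sums of $M$ random signs. By the mean central limit theorem \citep{esseen}, such a sum can be coupled with $\sqrt M$ times a standard normal variable at $L_1$-distance at most $C$.

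The mean $\mu_k$ of the maximum of $k$ independent standard normals satisfies $\sqrt{2\log k}-C\le\mu_k\le\sqrt{2\log k}$. Also, $\E|\sqrt{M/n}-\sqrt{p_j}|\le\E|M/n-p_j|/\sqrt{p_j}\le n^{-1/2}$. Therefore
\[
\E\max_bG(D_{j,b})\ge\tfrac12(\sqrt{p_j}-n^{-1/2})\mu_{k_j}-\frac{Ck_j}{\sqrt n}\ge v-C\sqrt{p_j}-\frac{Ck_j}{\sqrt n}.
\]
Sum over $j\le J$.
\end{proof}

\subsection{Choice of Parameters}

For $K\ge1$, let $J(K)$ be the number of indices $j$ with $k_j^4\le K$. Since $k_{j+1}\ge2^{k_j}$ and $k_{j+1}^4\le2^{k_j^4}$,
\begin{equation}\label{eq:J}
\log^*K-\log^*(k_1^4)\le J(K)\le\log^*K .
\end{equation}

\textbf{Part (a).} A single hypothesis with uniform loss has $\sqrt n\,\Q_n\le1/2$. It suffices whenever $\Lambda\le C$, so assume that $\Lambda$, and hence $L$, is large. With $C_0$ a large absolute constant, take
\[
v=w-1/L,\qquad k_1=\lceil\exp(C_0w^2L^2)\rceil,\qquad J=J(\min(n,N)).
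\]
Then $\log^*(k_1^4)\le\log^*\max(w,L)+C$, so \eqref{eq:J} gives $\Lambda-C\le J\le L$. In particular $J\ge1$, $|\F_J|\le N$ and $k_J\le n^{1/4}$.

We have $p_1\le2/(C_0L^2)$ and $L\le\log^*n$. Each error term in Lemma~\ref{lem:one} is therefore at most $1/(2L)$, and so $\sqrt n\,\Q_n\le w$. Lemma~\ref{lem:all} gives $\sqrt n\,\E e_n\ge Jw-C\ge(\Lambda-C)w$.

\textbf{Part (b).} Take $v=1$, $k_1=100$ and $\F=\bigcup_J\F_J$. The lower bound follows from \eqref{eq:J} and Lemma~\ref{lem:all} with $J=J(n)$. It is trivial if $J(n)=0$.

For the upper bound, let $J\ge0$ be the smallest index with $p_{J+1}<n^{-1/2}$. Resetting $a_j=1$ for $j>J$ changes $f_a$ only on $B_{J+1}$. So $\sqrt n\,\Q_n$ exceeds its value for $\F_J$ by at most $2\sqrt n\,P(B_{J+1})\le4$. If $J=0$, that value is at most $1/2$. Otherwise $\log k_J=2/p_J\le2\sqrt n$, and Lemma~\ref{lem:one} bounds it by $C$.\qed

\section{Remaining Proofs for Section~\ref{sec:classical}}\label{app:other}

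\begin{proof}[Proof of Corollary~\ref{cor:vc}]
We use Dudley's entropy integral and Haussler's bound $Cd\log(e/\epsilon)$ on the $L_2$ entropy of a class of VC dimension $d$ \citep[Chapter 13]{blm}. They allow $w=C\sqrt d$. If $d\ge\log n$, then $\Lambda\le C$ and Theorem~\ref{thm:upper} applies.

Suppose $d<\log n$. Fix $B\in\A_u$, and let $\hat\sigma^2$ be the supremum of $P_n(A\triangle B)$ over $A\in\A_u$ with $P(A\triangle B)\le\eta$. The sets $A\triangle B$ have VC dimension at most $d$, so $\E\hat\sigma^2\le\eta+C\sqrt{d/n}$. The entropy integral up to $\hat\sigma$ is at most $C\sqrt d\,\hat\sigma^{1/2}$. By symmetrization and Jensen's inequality,
\[
\sqrt n\,\Q_n(\eta)\le C\sqrt d\,\bigl(\eta^{1/4}+(d/n)^{1/8}\bigr).
\]
Apply Theorem~\ref{thm:local}, using $\sum_jt_j^{-1/4}\le C$ and $(\log^*n)(\log n/n)^{1/8}\le C$.
\end{proof}

\begin{proof}[Verification of Example~\ref{ex:tree}]
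The tree spanned by $n$ distinct sequences has $n-1$ branching nodes. Their orientations can be chosen freely and determine the order of the losses. So $\NP=2^{n-1}$.

The sequence with a single $1$ at position $k$ has smaller loss than the zero sequence exactly when $b(0^{k-1})=1$. So $\nu=\infty$.

The digit map $\phi_b(x)=(x_k\oplus b(x_1\cdots x_{k-1}))_k$ is a measure-preserving bijection. For $u\in(0,1]$, the $u$-quantile is therefore $\sum_k3^{-k}c_k$, for a binary sequence $c$ that does not depend on $b$. Let $y=\phi_b^{-1}(c)$. A point that first differs from $y$ at position $k$ lies below the quantile exactly when $c_k=1$.

Given four points, let $V$ consist of those sharing the longest prefix with $y$. All points of $V$ receive the same label, and the labels of the others are determined by $V$ and $c$. The possible sets $V$ are nonempty and pairwise nested or disjoint, so there are at most $7$ of them. Thus $\A_u$ realizes at most $14<2^4$ labelings, and $d\le3$.
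\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:data}]
Let $n'\in(n,2n]$ be a power of two. Put $J=\log^*n'$, $b_j=\max(1,n'/t_j)$ and $k^{(j)}=b_j\lfloor k/b_j\rfloor$. Then $k^{(0)}=0$ and $k^{(J)}=k$.

For $j<J$, the pair $(k^{(j)},k^{(j+1)})$ takes at most $t_{j+1}$ values, and $0\le k^{(j+1)}-k^{(j)}\le2n/t_j$. For each pair, the variable $\max_\pi|S_\pi(k^{(j+1)})-S_\pi(k^{(j)})|$ has mean at most $2\max_k\E\max_\pi|S_\pi(k)|$. It is a convex, $\sqrt{2n/t_j}$-Lipschitz function of the signs.

A convex $\sigma$-Lipschitz function $Y$ of independent signs satisfies $\log\E e^{s(Y-\E Y)}\le2s^2\sigma^2$ for $s\ge0$ \citep[Theorem 6.10 and its proof]{blm}. Maximizing over the pairs therefore adds at most $\sqrt{8(2n/t_j)\log t_{j+1}}\le4\sqrt n$ to the mean. Sum over $j<J$, and use $J\le\log^*(2n)$.
\end{proof}

\end{document}
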